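\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Pseudomonotone Quasi-Variational Inequalities with Unlimited Short Sales: When Does One Viable Price Yield an Equilibrium?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Existence theorems for quasi-variational inequalities with unbounded constraint maps usually ask for coercivity at every value of the parameter. In a market with short sales this fails at every price that offers an arbitrage. We study the quasi-variational inequality of a finite exchange economy in which every consumption set is $\R^n$. Each agent is described by an upper semi-continuous pseudomonotone map whose values are non-empty, convex, compact and do not contain zero. We isolate two conditions on a single agent. If all agents satisfy them, then an equilibrium exists for every endowment if and only if the individual problems are solvable at one common price. If an agent violates either condition, then this equivalence fails in a two-agent economy with a smooth concave partner. The conditions therefore describe the largest class of such maps which contains these partners and on which Werner's equivalence between viability and equilibrium holds. Transitivity, uniform recession cones, absence of half-lines and bounded gains from trade are not required. We make the conditions explicit for strictly pseudomonotone maps and for concave utilities, and we apply them to exchange economies and asset markets.
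\end{abstract}

\section{Introduction}

Quasi-variational inequalities (QVI) are variational inequalities (VI) whose constraint set moves with the unknown. Their finite-dimensional theory goes back to Chan and Pang \cite{chan}. Aussel et al.\ \cite{ausselradn} considered the class in which the unknown consists of a price $p$ and a vector $y$, and the constraint set $M(p)$ of $y$ depends on the price only. Sultana and Valecha \cite{sultana} allowed $M(p)$ to be unbounded. They assumed a coercivity condition $\mathcal C(p)$ at every price, with radii bounded uniformly in $p$. Their main application was the exchange economy with short sales introduced by Hart \cite{hart}.

When short sales are unlimited, this application reads as follows. Agent $i\in\{1,\dots,N\}$ has an endowment $e_i\in\R^n$ and a map $G_i:\R^n\rightrightarrows\R^n$, which plays the role of the negative marginal utility. Let $P$ be the closed unit ball of $\R^n$ and
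$$M_i(p)=\{y\in\R^n\,|\,\ip{p}{y-e_i}\le 1-\|p\|\}.$$
The problem $QVI(\ref{eqE})$ is to find $\bar p\in P$, $\bar y_i\in M_i(\bar p)$ and $\bar y_i^*\in G_i(\bar y_i)$ such that
\begin{equation}\tag{E}\label{eqE}
\Big\langle \sum_i(e_i-\bar y_i),\,p-\bar p\Big\rangle+\sum_i\ip{\bar y_i^*}{z_i-\bar y_i}\ge0\quad\text{for all } p\in P,\ z_i\in M_i(\bar p).
\end{equation}
Since $M_i(0)=\R^n$, coercivity at every price forces each agent to have a satiation point. An investor who prefers more to less has no optimal portfolio at a price that offers an arbitrage. The natural hypothesis is that there is \emph{one} price at which all the individual problems can be solved. Such a price is called viable, and its existence is clearly necessary for an equilibrium.

Whether it is also sufficient is a central question in the theory of arbitrage and equilibrium \cite{hart,page87,werner}. Werner \cite{werner} obtained the equivalence under two assumptions: the recession cone of the preferred sets does not depend on the utility level (uniformity), and the indifference sets contain no half-lines. Related equivalences appear in Chichilnisky \cite{chichilnisky}, Page, Wooders and Monteiro \cite{pwm}, Allouch, Le Van and Page \cite{alp} and, for agents with several priors, Dana and Le Van \cite{danalevan}. Some restriction on preferences is needed for such equivalences; compare the counterexample in \cite{mpw}. More general sufficient conditions concern the economy as a whole. They include compactness of the individually rational utility set (Dana, Le Van and Magnien \cite{dlm}), its extensions to non-ordered preferences (Allouch \cite{allouch}, Won and Yannelis \cite{won}), and closedness of sums of preferred sets (Danilov et al.\ \cite{danilov}). To our knowledge, the class of agents for which the equivalence is valid has not been determined, even among concave utilities.

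The aim of this article is to determine that class. We work with upper semi-continuous pseudomonotone maps on $\R^n$ whose values are non-empty, convex, compact and do not contain zero. We call such a map \emph{regular} if it satisfies the conditions (R1) and (R2) of Definition \ref{defregular}, and we prove the following.
\begin{itemize}
\item[-] If all $G_i$ are regular, then $QVI(\ref{eqE})$ is solvable for every endowment if and only if the agents have a common viable price (Theorem \ref{main}).
\item[-] If $G$ is not regular, then there is a second agent, with a smooth concave utility and a viable price in common with $G$, such that the two-agent problem has no solution for some endowment (Theorem \ref{converse}).
\end{itemize}
The second agents used here are themselves regular, so regularity gives the unique largest domain containing them (Corollary \ref{maximal}). The two results also show how much of Werner's assumptions is needed. For a strictly quasiconcave utility, uniformity is needed only in the directions of asymptotes. For a concave utility, half-lines are harmless exactly when the utility attains its maximum on each affine subspace on which a viable price is constant. The existence theorem covers non-transitive agents (Example \ref{exnontransitive}) and economies with an unbounded individually rational utility set (Example \ref{exunbounded}).

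The budget sets $M_i(p)$ come from Bergstrom \cite{bergstrom}. Factoring out arbitrage directions one at a time is an idea familiar from \cite{hart} and from facial reduction \cite{borwein}. The form of the converse is modelled on maximal domain theorems for indivisible goods, such as \cite{gul}. We do not treat proper consumption sets, satiation or thick indifference sets, so our results complement \cite[Theorem 4.1]{sultana} and do not contain it.

Section \ref{preliminaries} collects definitions and basic facts. In Section \ref{existence} we introduce regularity, prove the existence theorem, give criteria for regularity and prove the converse. Section \ref{applications} applies these results to exchange economies and to asset markets.

\section{Preliminaries}\label{preliminaries}

We write $co(A)$ for the convex hull of $A$ and $\bar B(x,r)$ for a closed ball. For a map $G:\R^n\rightrightarrows\R^n$ and a convex set $K$, let
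$$VI(G,K)=\{y\in K\,|\,\exists\,y^*\in G(y)\text{ with }\ip{y^*}{z-y}\ge0\text{ for all }z\in K\}.$$
The map $G$ is \emph{pseudomonotone} if $\ip{y^*}{z-y}\ge0$ implies $\ip{z^*}{z-y}\ge0$ whenever $y^*\in G(y)$ and $z^*\in G(z)$. It is \emph{strictly pseudomonotone} if the last inequality is strict for $y\ne z$. We use the following classical result, which contains the existence theorem for VI on compact convex sets.

\begin{theorem}[\cite{chan}]\label{chanpang}
Let $D$ be a non-empty convex compact subset of $\R^m$. Let $K:D\rightrightarrows D$ be closed and lower semi-continuous with non-empty convex values. Let $T:D\rightrightarrows\R^m$ be upper semi-continuous with non-empty convex compact values. Then there is $x\in D$ with $x\in VI(T,K(x))$.
\end{theorem}

\begin{definition}
A map $G:\R^n\rightrightarrows\R^n$ is \emph{admissible} if it is upper semi-continuous and pseudomonotone, and each $G(y)$ is non-empty, convex, compact and does not contain $0$. For such a map and a linear subspace $W$ we put
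$$\Gamma=\{(z,-\lambda z^*)\,|\,z\in\R^n,\ z^*\in G(z),\ \lambda>0\},\qquad \Gamma^W=\{(z,q)\in\Gamma\,|\,q\perp W\}.$$
A price $q$ is \emph{viable} if $(z,q)\in\Gamma$ for some $z$. The set of viable prices is denoted by $V$. For the map $G_i$ we write $\Gamma_i$, $\Gamma_i^W$ and $V_i$.
\end{definition}

In this notation, pseudomonotonicity is a weak axiom of revealed preference, as in \cite{kms}:
\begin{equation}\label{WA}
(y,p),(z,q)\in\Gamma\ \text{ and }\ \ip{p}{z-y}\le0\quad\Longrightarrow\quad\ip{q}{y-z}\ge0 .
\end{equation}
A \emph{budget} is a pair $(p,w)\in\R^n\times\R$ such that $\ip{p}{z}<w$ for some $z$. Thus $p=0$ is allowed when $w>0$. We put $H(p,w)=\{y\,|\,\ip{p}{y}\le w\}$.

\begin{lemma}\label{basic}
Let $G,G_1,\dots,G_N$ be admissible.
\begin{itemize}
\item[(a)] For a budget $(p,w)$, we have $y\in VI(G,H(p,w))$ if and only if $(y,p)\in\Gamma$ and $\ip{p}{y}=w$.
\item[(b)] A pair $(p,y)$ solves $QVI(\ref{eqE})$ if and only if $\|p\|=1$ and
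\begin{equation}\label{equilibrium}
(y_i,p)\in\Gamma_i\ \text{ and }\ \ip{p}{y_i-e_i}=0\ \text{ for all }i,\qquad \sum_i(y_i-e_i)=0 .
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
(a) The normal cone of $H(p,w)$ at $y$ is $\R_+p$ if $\ip{p}{y}=w$, and is $\{0\}$ otherwise. The claim follows because $0\notin G(y)$.

(b) Put $\zeta=\sum_i(y_i-e_i)$. The problem says that $p$ maximizes $\ip{\zeta}{\cdot}$ on $P$ and that $y_i\in VI(G_i,M_i(p))$ for all $i$. If $\zeta\ne0$, then $p=\zeta/\|\zeta\|$, and the sum of the budget constraints gives $\|\zeta\|\le0$. Hence $\zeta=0$. By (a), $(y_i,p)\in\Gamma_i$ and $\ip{p}{y_i-e_i}=1-\|p\|$. Summing over $i$ gives $\|p\|=1$. The converse follows from (a).
\end{proof}

We call any pair $(p,y)$ satisfying (\ref{equilibrium}) an \emph{equilibrium}. Its price is non-zero and may be multiplied by any positive number.

A function $u:\R^n\to\R$ is an \emph{admissible utility} if it is continuous, has no maximum and is semi-strictly quasiconcave. The last property means that $u$ is quasiconcave and that $u(y)>u(z)$ implies $u(z+s(y-z))>u(z)$ for $s\in(0,1)$. We associate with $u$ the normal operator
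$$G_u(z)=co\{z^*\,|\,\|z^*\|=1,\ \ip{z^*}{y-z}\le0\text{ whenever }u(y)>u(z)\}.$$

\begin{lemma}\label{utility}
If $u$ is an admissible utility, then $G_u$ is admissible, and for every budget $VI(G_u,H(p,w))$ is the set of maximizers of $u$ on $H(p,w)$. If $u$ is strictly quasiconcave, then $G_u$ is strictly pseudomonotone.
\end{lemma}
\begin{proof}
The set $\{u>u(z)\}$ is non-empty, open and convex, and its closure is $\{u\ge u(z)\}$. By separation, $G_u(z)\neq\emptyset$. By openness, $\ip{z^*}{y-z}<0$ for $z^*\in G_u(z)$ and $u(y)>u(z)$. Hence $0\notin G_u(z)$, and $(z,q)\in\Gamma$ holds exactly when $q\ne0$ and $z$ maximizes $u$ on $H(q,\ip{q}{z})$. As $u$ has no local maximum, Lemma \ref{basic}(a) gives the claim about budgets.

The unit vectors in the definition of $G_u$ form a map with closed graph, since $u$ is continuous. So $G_u$ is upper semi-continuous with compact values. Under the hypothesis of (\ref{WA}) we have $u(y)\ge u(z)$, and therefore $\ip{q}{y-z}\ge0$. If $u$ is strictly quasiconcave and $y\ne z$, both inequalities are strict.
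\end{proof}

Thus for $G_i=G_{u_i}$ our equilibria are the Walrasian equilibria. If $u$ is concave, then $(z,q)\in\Gamma$ means that $q$ is a positive multiple of a supergradient of $u$ at $z$.

\begin{remark}
A quasimonotone, dually lower semi-continuous map, as considered in \cite{sultana}, is pseudomonotone if its values do not contain $0$. Indeed, if $\ip{y^*}{z-y}\ge0$, one applies quasimonotonicity at $z+y^*/k$ and lets $k\to\infty$.
\end{remark}

\section{Existence Results}\label{existence}
\subsection{Regularity Conditions}

\begin{definition}\label{defregular}
An admissible map $G$ is \emph{regular} if the following conditions hold.
\begin{itemize}
\item[(R1)] Let $W$ be a subspace orthogonal to some viable price, and let $(p,w)$ be a budget with $p\perp W$. If $x\in H(p,w)$ satisfies
\begin{equation}\label{minty}
\ip{q}{x-z}\ge0\quad\text{for all }(z,q)\in\Gamma^W\text{ with }\ip{p}{z}<w,
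\end{equation}
then $x+W$ contains a point of $VI(G,H(p,w))$.
\item[(R2)] Let $q$ be viable, let $p$ be linearly independent of $q$, and let $w\in\R$. Then there are $\alpha\in\R$ and $z\in\R^n$ with $\ip{p}{z}<w$ and $(z,q+\alpha p)\in\Gamma$.
\end{itemize}
An admissible utility $u$ is regular if $G_u$ is.
\end{definition}

For $W=\{0\}$, condition (R1) is Minty's lemma. In general it asks that this lemma remain true when the agent may trade freely along $W$. Condition (R2) says that a viable price, corrected by a multiple of $p$, supports bundles of arbitrarily low $p$-value. Neither condition involves endowments or other agents. The next example shows that some condition is needed even for affine monotone maps.

\begin{example}
On $\R^3$ let $G_1(y)=\{(y^2,-y^1,-1)\}$ and $G_2(y)=\{(-y^2,y^1,-1)\}$. Both maps are monotone and admissible, and every price $(p^1,p^2,1)$ is viable for both. At this price the demands for the first two goods are $(p^2,-p^1)$ and $(-p^2,p^1)$. Hence there is no equilibrium unless the total endowment of these two goods is zero. Here (R2) fails for $q=(0,0,1)$, $p=(0,1,0)$ and $w=0$.
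\end{example}

\subsection{General Existence Result}

\begin{theorem}\label{main}
Let $G_1,\dots,G_N$ be regular admissible maps on $\R^n$. The following are equivalent:
\begin{itemize}
\item[(a)] $V_1\cap\dots\cap V_N\ne\emptyset$;
\item[(b)] $QVI(\ref{eqE})$ has a solution for some endowments $e_1,\dots,e_N$;
\item[(c)] $QVI(\ref{eqE})$ has a solution for all endowments $e_1,\dots,e_N$.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly (c) implies (b), and (b) implies (a) by Lemma \ref{basic}. Assume (a), and fix a common viable price $p_0$ and endowments $e_i$. For a subspace $W\subseteq p_0^\perp$, call $(p,y)$ a \emph{$W$-equilibrium} if
$$(y_i,p)\in\Gamma_i^W\ \text{ and }\ \ip{p}{y_i-e_i}=0\ \text{ for all }i,\qquad\sum_i(y_i-e_i)\in W .$$
We show by downward induction on $\dim W$ that a $W$-equilibrium exists. The case $W=\{0\}$ gives (c). Put
$$K_i=\{d\in W^\perp\,|\,\ip{q}{d}\ge0\text{ for all }q\in V_i\cap W^\perp\}.$$

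\medskip\noindent\emph{Case 1: there are $d_i\in K_i$, not all zero, with $\sum_id_i=0$.}
Say $d_1\ne0$. A common viable price in $W^\perp$ is non-negative on every $d_i$, and so vanishes on every $d_i$. This applies to $p_0$. Hence $W'=W+\R d_1$ is a strictly larger subspace of $p_0^\perp$. In particular, Case 1 does not occur for $W=p_0^\perp$.

Let $(p,y)$ be a $W'$-equilibrium. As just observed, $\ip{p}{d_i}=0$ for all $i$. We have $\sum_i(e_i-y_i)\in\lambda d_1+W$ for some $\lambda\in\R$. If $\lambda\ge0$, put $c_1=\lambda d_1$ and $c_i=0$ for $i>1$. If $\lambda<0$, put $c_1=0$ and $c_i=|\lambda|d_i$ for $i>1$. In both cases
$$c_i\in K_i,\qquad \ip{p}{c_i}=0,\qquad \sum_ic_i=\lambda d_1 .$$
Let $x_i=y_i+c_i$ and $w_i=\ip{p}{e_i}=\ip{p}{x_i}$. Suppose $(z,q)\in\Gamma_i^W$ and $\ip{p}{z}<w_i$. Then $\ip{q}{y_i-z}\ge0$ by (\ref{WA}), and $\ip{q}{c_i}\ge0$ by the definition of $K_i$. So $x_i$ satisfies (\ref{minty}). By (R1), there is $y_i'\in x_i+W$ in $VI(G_i,H(p,w_i))$. By Lemma \ref{basic}(a), $(p,y')$ is a $W$-equilibrium.

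\medskip\noindent\emph{Case 2: there are no such vectors $d_i$.}
For $k\in\mathbb N$ consider $QVI(\ref{eqE})$ with $P$ replaced by $P\cap W^\perp$ and $M_i(p)$ replaced by $M_i^k(p)=M_i(p)\cap\bar B(e_i,k)$. The maps $M_i^k$ are closed and convex valued. They are lower semi-continuous because the point $e_i-p/2$ satisfies both constraints strictly. Theorem \ref{chanpang} gives a solution $(p^k,y^k)$.

Let $\zeta^k$ be the orthogonal projection of $\sum_i(y_i^k-e_i)$ on $W^\perp$. If $\zeta^k\neq0$, then $p^k=\zeta^k/\|\zeta^k\|$, and the budget constraints give $\|\zeta^k\|\le0$. So $\zeta^k=0$. The projections $x_i^k$ of $y_i^k$ on $W^\perp$ therefore satisfy
\begin{equation}\label{feasible}
\sum_i(x_i^k-e_i)\in W,\qquad \ip{p^k}{x_i^k-e_i}\le1-\|p^k\| .
\end{equation}
Passing to a subsequence, let $p^k\to p$, and put $w_i=\ip{p}{e_i}+1-\|p\|$. Then $(p,w_i)$ is a budget and $p\perp W$. A point $z$ with $\ip{p}{z}<w_i$ lies in $M_i^k(p^k)$ for large $k$. Hence, by pseudomonotonicity,
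\begin{equation}\label{dominate}
(z,q)\in\Gamma_i^W\ \text{ and }\ \ip{p}{z}<w_i\quad\Longrightarrow\quad\ip{q}{x_i^k-z}\ge0\ \text{ for all large }k .
\end{equation}

We claim that $x^k=(x_1^k,\dots,x_N^k)$ is bounded. Otherwise, along a subsequence, $\|x^k\|\to\infty$ and $x_i^k/\|x^k\|\to d_i\in W^\perp$, where the $d_i$ are not all zero. By (\ref{feasible}), $\sum_id_i=0$ and $\ip{p}{d_i}\le0$. Thus $\ip{p}{d_i}=0$ for all $i$. Let $q\in V_i\cap W^\perp$.
\begin{itemize}
\item[-] If $p=0$, then (\ref{dominate}) applies to every pair in $\Gamma_i^W$, so $\ip{q}{d_i}\ge0$.
\item[-] If $p\neq0$ and $q$ is a multiple of $p$, then $\ip{q}{d_i}=0$.
\item[-] Otherwise (R2) gives $(z,q+\alpha p)\in\Gamma_i^W$ with $\ip{p}{z}<w_i$. By (\ref{dominate}), $\ip{q}{d_i}=\ip{q+\alpha p}{d_i}\ge0$.
\end{itemize}
Hence $d_i\in K_i$ for all $i$, contrary to the hypothesis of Case 2.

We may now assume that $x_i^k\to x_i$. By (\ref{feasible}) and (\ref{dominate}), $x_i$ lies in $H(p,w_i)$ and satisfies (\ref{minty}). By (R1) and Lemma \ref{basic}(a), there are $y_i\in x_i+W$ with $(y_i,p)\in\Gamma_i$ and $\ip{p}{y_i-e_i}=1-\|p\|$. Since $\sum_i(y_i-e_i)\in W$ and $p\perp W$, summing over $i$ gives $\|p\|=1$. Thus $(p,y)$ is a $W$-equilibrium.
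\end{proof}

\begin{remark}
Suppose that the coercivity condition $\mathcal C(p)$ of \cite{sultana} holds for all the pairs $(G_i,M_i)$ at a single $p\in P$. Then $VI(G_i,M_i(p))\neq\emptyset$, by \cite[Theorem 3.4]{sultana} with the price set $\{p\}$. So $p$ is a common viable price. For regular maps, coercivity at one price is therefore enough to solve $QVI(\ref{eqE})$.
\end{remark}

\subsection{Criteria for Regularity}

We now treat two classes in which regularity reduces to a single condition. For strictly pseudomonotone maps, (R1) follows from (R2). For concave utilities, (R2) follows from (R1).

\begin{proposition}\label{strict}
A strictly pseudomonotone admissible map is regular if and only if it satisfies the following condition.
\begin{itemize}
\item[(U)] Let $p\ne0$, $w\in\R$ and $\ip{p}{d}=0$. If $\ip{q}{d}\ge0$ for all $(z,q)\in\Gamma$ with $\ip{p}{z}<w$, then $\ip{q}{d}\ge0$ for all $q\in V$.
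\end{itemize}
\end{proposition}
\begin{proof}
Condition (R2) implies (U), because $\ip{q+\alpha p}{d}=\ip{q}{d}$. Conversely, assume (U).

\emph{Step 1: $V$ is open.} Let $(x,q)\in\Gamma$ and $q_k\to q$. Let $y_k$ solve the VI on $H(q_k,\ip{q_k}{x})\cap\bar B(x,1)$. Then $\ip{p_k}{x-y_k}\le0$ for some $p_k\in-G(y_k)$. The sequence $(y_k,p_k)$ is bounded. Each of its cluster points $(y,p)$ lies in $\Gamma$ and satisfies $\ip{q}{y-x}\le0$ and $\ip{p}{x-y}\le0$. Strict pseudomonotonicity gives $y=x$. So for large $k$ the point $y_k$ is interior to the ball and solves the VI on the half-space. Hence $q_k\in V$.

\emph{Step 2: a bound.} Fix $q\in V$, $c\in\R$ and a bounded set $A$. We claim that the following set is bounded:
\begin{equation}\label{bound}
\{y\,|\,\ip{q}{y}\le c,\ \text{and }\ip{p}{a-y}\le0\text{ for some }a\in A\text{ and some }(y,p)\in\Gamma\}.
\end{equation}
If not, there are such triples $(y_k,p_k,a_k)$ with $\|y_k\|\to\infty$, $y_k/\|y_k\|\to d$, $\|p_k\|=1$, $p_k\to p$ and $a_k\to a$. Then $\ip{q}{d}\le0\le\ip{p}{d}$.

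If $\ip{p}{d}>0$, then every $z$ satisfies $\ip{p_k}{z-y_k}\le0$ for large $k$, and (\ref{WA}) gives $\ip{q'}{d}\ge0$ for all $(z,q')\in\Gamma$. If $\ip{p}{d}=0$, the same argument applies to all $z$ with $\ip{p}{z}<\ip{p}{a}$, and (U) gives the same conclusion. Thus $\ip{\cdot}{d}\ge0$ on the open set $V$. This is impossible, since $q\in V$, $\ip{q}{d}\le0$ and $d\ne0$.

It follows that $VI(G,K)$ is a singleton for every non-empty closed convex set $K$ on which a viable price is bounded above. Indeed, for $a\in K$ the solutions on $K\cap\bar B(a,k)$ are bounded independently of $k$, so they solve the VI on $K$ for large $k$. Uniqueness follows from strict pseudomonotonicity.

\emph{Step 3: (R2).} Let $q,p,w$ be as in (R2), and put
$$K_c=\{y\,|\,\ip{p}{y}=w-1,\ \ip{q}{y}\le c\}.$$
Let $y$ be the solution on $K_0$, and let $y'$ be the solution on $K_c$ for some $c<\ip{q}{y}$. They are supported by prices $\alpha p+\beta q$ and $\alpha'p+\beta'q$ with $\beta,\beta'\ge0$. If $\beta=\beta'=0$, both prices vanish on $y-y'\ne0$, contrary to strict pseudomonotonicity. So one of $\beta,\beta'$ is positive, and (R2) follows by rescaling.

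\emph{Step 4: (R1).} Let $W,p,w,x$ be as in (R1). Let $y$ be the solution on $x+W$. Then $S=(-G(y))\cap W^\perp$ is non-empty, convex and compact. Fix $a$ with $\ip{p}{a}<w$. For $s\in(0,1]$, let $y_s$ be the solution on $x+s(a-x)+W$, and choose $q_s\in(-G(y_s))\cap W^\perp$. Since $\ip{p}{y_s}<w$, condition (\ref{minty}) gives $\ip{q_s}{a-x}\le0$.

The points $y_s$ lie in a set of the form (\ref{bound}). So $(y_s,q_s)$ has a cluster point as $s\to0$. Its first component solves the VI on $x+W$, and hence equals $y$. Therefore $\min_{q\in S}\ip{q}{a-y}\le0$ for every $a$ with $\ip{p}{a}<w$. By the minimax theorem, a single $q\in S$ works for all such $a$. Hence $y\in VI(G,H(p,w))$.
\end{proof}

\begin{example}\label{exnontransitive}
The map $G(y)=\{(y^1+y^2,\,y^2-y^1,\,-1)\}$ on $\R^3$ is admissible and strictly pseudomonotone. If $d$ satisfies the hypothesis of (U), then $\ip{G(z+sd)}{d}\le0$ for some $z$ and all $s$. This forces $d^1=d^2=0$ and $d^3\ge0$. So $G$ is regular. It does not come from any utility function. Indeed, the vertices of a sufficiently fine regular polygon inscribed in the circle $\{(y^1)^2+(y^2)^2=1,\ y^3=0\}$ form a cycle of strict revealed preference.
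\end{example}

\begin{proposition}\label{concave}
A concave function $u:\R^n\to\R$ without a maximum is regular if and only if it satisfies the following condition.
\begin{itemize}
\item[(A)] The function $u$ attains its maximum on every affine subspace on which some viable price is constant.
\end{itemize}
\end{proposition}
\begin{proof}
For a subspace $W$ orthogonal to a viable price, put $u^W(x)=\sup_{x+W}u$. By the supergradient inequality, $u^W$ is finite. It is concave, and hence continuous. A maximizer of $u$ on $x+W$ has a non-zero supergradient in $W^\perp$.

Assume (R1), and fix $W$ and $x$. Let $p$ be a supergradient of $u^W$ at $x$, so that $p\perp W$. Put $w=\ip{p}{x}$ if $p\ne0$, and $w=1$ if $p=0$. Suppose that $\ip{p}{z}<w$ and that $q\perp W$ is a supergradient of $u$ at $z$. Then
$$u(z)\le u^W(x)+\ip{p}{z-x}\le u^W(x)\le u(z)+\ip{q}{x-z}.$$
So (\ref{minty}) holds. By (R1), $x+W$ contains a maximizer of $u$ on $H(p,w)\supseteq x+W$. This proves (A).

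Assume (A), and let $W,p,w,x$ be as in (R1). Fix $a$ with $\ip{p}{a}<w$. For $s\in(0,1]$, let $y_s$ maximize $u$ on $x+s(a-x)+W$, with supergradient $q_s\perp W$. By (\ref{minty}), $\ip{q_s}{a-x}\le0$. Hence $\ip{q_s}{a-y_s}\le0$, and so
$$u(a)\le u(y_s)=u^W(x+s(a-x)).$$
Letting $s\to0$ gives $u(a)\le u^W(x)$. Thus a maximizer of $u$ on $x+W$ maximizes $u$ on $H(p,w)$. This proves (R1).

Finally, let $q,p,w$ be as in (R2), and put $W=\{p,q\}^\perp$. Choose $x$ with $\ip{p}{x}<w$, and $d$ with $\ip{p}{d}=0$ and $\ip{q}{d}=-1$. Since $q$ is viable, $u^W(x+sd)\to-\infty$ as $s\to\infty$. For large $s$, a maximizer $z$ of $u$ on $x+sd+W$ therefore satisfies $u(z)<u(x)$. It has a supergradient $\alpha p+\beta q$, and
$$0<u(x)-u(z)\le\ip{\alpha p+\beta q}{x-z}=\beta s .$$
So $\beta>0$. As $\ip{p}{z}<w$, this proves (R2).
\end{proof}

\subsection{Necessity of Regularity}

A \emph{test utility} is a function
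$$v(t)=\ip{a}{t}-\varphi(Lt),\qquad t\in\R^n,$$
where $L:\R^n\to\R^k$ is linear (possibly zero), $\varphi$ is smooth and strictly convex, and $a$ is not in the range of $L^{\top}$. Such a function is concave and its gradient never vanishes. Its preferred sets have a common recession cone, and each half-line in an indifference set extends to a line in that set. So test utilities belong to the classical setting of \cite{werner,alp}.

Test utilities are regular. Indeed, let $F$ be an affine subspace on which the price $\nabla v(t_0)$ is constant. On $F$ the function $v$ equals a constant minus $\psi(Lt)$, where $\psi(\xi)=\varphi(\xi)-\ip{\nabla\varphi(Lt_0)}{\xi}$. The function $\psi$ is strictly convex and has a minimum, so it is coercive. Hence (A) holds.

\begin{theorem}\label{converse}
Let $G$ be an admissible map on $\R^n$ which is not regular. Then there are a test utility $v$ and a vector $e\in\R^n$ such that $G$ and $G_v$ have a common viable price, but $QVI(\ref{eqE})$ for these two agents, with endowments $e$ and $0$, has no solution.
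\end{theorem}
\begin{proof}
By Lemma \ref{basic}, a solution provides vectors $y$ and $t=e-y$ with
\begin{equation}\label{two}
(y,\nabla v(t))\in\Gamma,\qquad\ip{\nabla v(t)}{t}=0 .
\end{equation}
In each case we choose $v$ and $e$ so that (\ref{two}) is impossible.

\medskip\noindent\emph{Case 1: (R2) fails for $q,p,w$.}
Let $v(t)=\ip{p}{t}-\exp\ip{p-q}{t}$, and choose $e$ with $\ip{p}{e}=w-1$. Then $\nabla v(0)=q$ is a common viable price. Every gradient of $v$ is a positive multiple of a vector $q+\alpha p$. Suppose that (\ref{two}) holds. By concavity $v(t)\ge v(0)=-1$, so $\ip{p}{t}>-1$. Hence $\ip{p}{y}<w$, which contradicts the failure of (R2).

\medskip
In the remaining cases (R1) fails. Thus we have a viable price $p_0$, a budget $(p,w)$, a subspace $W$ orthogonal to $p_0$ and $p$, and a point $x\in H(p,w)$ satisfying (\ref{minty}), such that
\begin{equation}\label{nolift}
(x+W)\cap VI(G,H(p,w))=\emptyset .
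\end{equation}

\noindent\emph{Case 2: $p=-\lambda p_0$ with $\lambda\ge0$.}
Let $v(t)=\ip{p_0}{t}$ and $e=x+p_0$. Under (\ref{two}) we have $(y,p_0)\in\Gamma^W$ and $\ip{p_0}{y-x}=\|p_0\|^2>0$. If $\lambda>0$, then $\ip{p}{y}<\ip{p}{x}\le w$. If $\lambda=0$, then $\ip{p}{y}=0<w$. Either way, (\ref{minty}) is contradicted.

\medskip
From now on, $p$ is not of this form. Then there is $m\in\R^n$ with $\ip{p}{m}=1$ and $\ip{p_0}{m}>0$. Let $L$ be the orthogonal projection on $(W+\R m)^\perp$, and put
$$v_0(t)=\ip{p}{t}-\tfrac12\|Lt\|^2 .$$
The gradients $p-Lt$ of this test utility fill the set $\{\pi\in W^\perp\,|\,\ip{\pi}{m}=1\}$. So $p_0$ is viable for $v_0$. For $v=v_0$, the second part of (\ref{two}) reads $\ip{p}{t}=\|Lt\|^2$.

\medskip\noindent\emph{Case 3: $\ip{p}{x}<w$.}
Let $v=v_0$ and $e=x+\delta m$, where $\delta>0$ is so small that $\ip{p}{e}<w$. Under (\ref{two}), with $\pi=\nabla v_0(t)$, we get
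$$\ip{p}{y}=\ip{p}{e}-\|Lt\|^2<w,\qquad \ip{\pi}{x-y}=\ip{\pi}{x-e}=-\delta<0 .$$
This contradicts (\ref{minty}).

\medskip\noindent\emph{Case 4: $\ip{p}{x}=w$.}
If there is no solution for $v=v_0$ and $e=x$, we are done. Otherwise there is a pair $(z,\pi)\in\Gamma^W$ with $\pi=p-L(x-z)$ and
\begin{equation}\label{fan}
\ip{\pi}{z-x}=0,\qquad \ip{p}{z-x}=-c,\qquad\text{where }c=\|L(x-z)\|^2 .
\end{equation}
If $c=0$, then $\pi=p$ and $z-x\in(W+\R m)\cap p^\perp=W$. This contradicts (\ref{nolift}). So $c>0$. We use this equilibrium to build an economy that has none. Put
$$e=z+\frac c2\,m,\qquad v(t)=\frac12\ip{\pi+p}{t}-\frac1{4c}\big(c-\ip{\pi-p}{t}\big)^2 .$$
Since $\ip{\pi}{m}=\ip{p}{m}=1$, this is a test utility. Its gradient is
$$q=\nabla v(t)=\frac{1+\sigma}2\,\pi+\frac{1-\sigma}2\,p,\qquad\text{where }\sigma=1-\frac{\ip{\pi-p}{t}}{c}.$$
In particular $q\perp W$, and $\nabla v(0)=\pi$ is a common viable price.

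Suppose that (\ref{two}) holds, and put $a=\ip{\pi}{y-x}$ and $b=\ip{p}{y-x}$. By (\ref{fan}), $\ip{\pi}{e-x}=c/2$ and $\ip{p}{e-x}=-c/2$. Thus $\ip{\pi}{t}=c/2-a$ and $\ip{p}{t}=-c/2-b$. The definition of $\sigma$ gives $a-b=c\sigma$, and the equation $\ip{q}{t}=0$ gives $a+b=c\sigma(1-\sigma)$. Hence
$$a=\frac c2\,\sigma(2-\sigma),\qquad b=-\frac c2\,\sigma^2 .$$
If $\sigma>0$, then $b<0$, that is, $\ip{p}{y}<w$. But $\ip{q}{x-y}=\ip{q}{x-e}=-c\sigma/2<0$, which contradicts (\ref{minty}). If $\sigma\le0$, then $\ip{\pi}{y-z}=a\le0$, and (\ref{WA}) gives $\ip{q}{z-y}\ge0$. But $\ip{q}{z-y}=\ip{q}{z-e}=-c/2<0$. So (\ref{two}) is impossible.
\end{proof}

Call a class of admissible maps on $\R^n$ a \emph{Werner domain} if, for every finite family in the class with a common viable price, $QVI(\ref{eqE})$ is solvable for all endowments.

\begin{corollary}\label{maximal}
The regular maps form a Werner domain which contains $G_v$ for every test utility $v$. Every Werner domain which contains all these maps $G_v$ consists of regular maps.
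\end{corollary}
\begin{proof}
The first statement follows from Theorem \ref{main} and the regularity of test utilities. The second follows from Theorem \ref{converse}.
\end{proof}

\begin{remark}
Suppose that each agent has an equilibrium, for all endowments, with every test agent who shares a viable price with him. By the two theorems, any finite group of such agents with a common viable price then has an equilibrium. Note that the corollary concerns classes of agents. A particular economy with irregular agents may still have equilibria.
\end{remark}

\section{Applications}\label{applications}
\subsection{Application to an Exchange Economy with Short Sales}

Let each agent have the consumption set $\R^n$ and an admissible utility. For such a utility $u$, call $d$ an \emph{asymptotic direction} if there are a non-empty set $\{u\ge\tau\}$ and a price $p\ne0$, bounded below on this set, such that $d$ is a recession direction of the set and $\ip{p}{d}=0$.

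\begin{proposition}\label{asymptote}
A strictly quasiconcave admissible utility $u$ is regular if and only if every asymptotic direction is a recession direction of all non-empty sets $\{u\ge\tau\}$.
\end{proposition}
\begin{proof}
We compare the stated condition with (U). If $s>0$, $(z+sd,q)\in\Gamma$ and $\ip{q}{d}\ge0$, then $u(z+sd)\ge u(z)$. Also, if $(z,q)\in\Gamma$, then $q$ is bounded below on $\{u\ge u(z)\}$. Hence $\ip{\cdot}{d}\ge0$ on $V$ if and only if $d$ is a recession direction of all non-empty upper level sets.

Assume (U), and let $d,\tau,p$ be as in the definition of an asymptotic direction. Let $w$ be a lower bound of $p$ on $\{u\ge\tau\}$. If $(z,q)\in\Gamma$ and $\ip{p}{z}<w$, then $u(z)<\tau$. So $q$ is bounded below on $\{u\ge\tau\}$, and $\ip{q}{d}\ge0$. Now (U) gives the conclusion.

Conversely, let $p,w,d$ satisfy the hypothesis of (U), and let $\tau$ be the supremum of $u$ on $\{\ip{p}{\cdot}<w\}$. By the first paragraph, $d$ is a recession direction of $\{u\ge\tau'\}$ for every $\tau'<\tau$. If $\tau=\sup u$, we are done. Otherwise $d$ is a recession direction of the intersection $\{u\ge\tau\}$ of these sets. This set is the closure of $\{u>\tau\}$, so $\ip{p}{\cdot}\ge w$ on it. Thus $d$ is an asymptotic direction, and the stated condition gives the conclusion of (U).
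\end{proof}

\begin{theorem}\label{economy}
Let $u_1,\dots,u_N$ be regular admissible utilities on $\R^n$. This holds, in particular, if each of them is either concave and satisfies (A), or is strictly quasiconcave and satisfies the condition of Proposition \ref{asymptote}. The following are equivalent:
\begin{itemize}
\item[(a)] the agents have a common viable price;
\item[(b)] some allocation $(y_1,\dots,y_N)$ is Pareto optimal among the allocations with the same sum;
\item[(c)] a Walrasian equilibrium exists for all endowments.
\end{itemize}
\end{theorem}
\begin{proof}
By Theorem \ref{main} and Lemma \ref{utility}, (a) implies (c). The first welfare theorem shows that (c) implies (b). Under (b), the open convex set $\sum_i\{u_i>u_i(y_i)\}$ does not contain $\sum_iy_i$. Let $p\ne0$ separate them. Since each $y_i$ lies in the closure of $\{u_i>u_i(y_i)\}$, the price $p$ supports this set at $y_i$. So $(y_i,p)\in\Gamma_i$ for all $i$.
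\end{proof}

Recall the individually rational utility set
$$\mathcal U(e)=\Big\{\tau\in\R^N\,\Big|\,\exists\,y\text{ with }\sum_iy_i=\sum_ie_i\text{ and }u_i(e_i)\le\tau_i\le u_i(y_i)\text{ for all }i\Big\}.$$
In the next example Theorem \ref{economy} applies, while the results that assume or imply compactness of $\mathcal U(e)$ do not.

\begin{example}\label{exunbounded}
Let $n=N=2$. Put $\phi(\xi)=|\xi|-\log(1+|\xi|)$ and $\kappa(\tau)=1/(1+\exp(-\tau))$. Define $u_1(\xi,\eta)$ as the unique $\tau$ with $\eta=\tau+\kappa(\tau)\phi(\xi)$, and let $u_2(\xi,\eta)=u_1(\xi,\eta+\frac32\xi)$. Both utilities are admissible and strictly quasiconcave.

The non-zero prices bounded below on $\{u_1\ge\tau\}$ are the positive multiples of $(\theta,1)$ with $|\theta|<\kappa(\tau)$. They form an open set, so the only asymptotic direction is $0$. The same is true for $u_2$. Hence both utilities are regular. The price $(\theta,1)$ is viable for $u_1$ if $|\theta|<1$, and for $u_2$ if $|\theta-\frac32|<1$. So an equilibrium exists for all endowments.

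Now let $e_1=(0,0)$, $e_2=(0,-1)$ and $d=(-1,\frac65)$. For $s\ge0$ we have $u_1(e_1+sd)\ge s/5$. Since $\kappa(-1)<\frac3{10}$, we also have $u_2(e_2-sd)\ge-1=u_2(e_2)$. Thus $\mathcal U(e)$ is unbounded. No continuous increasing change of the utility scales makes it compact, because $u_1$ has no maximum.
\end{example}

This cannot happen with concave utilities. For them, regular or not, the sufficient condition of \cite{dlm} is also necessary in the following sense.

\begin{proposition}
Let $u_1,\dots,u_N:\R^n\to\R$ be concave functions without a maximum, and let $r\in\R^n$. If an equilibrium exists for all endowments with sum $r$, then $\mathcal U(e)$ is compact for all such endowments.
\end{proposition}
\begin{proof}
Let $C=\bigcap_iV_i\neq\emptyset$ and $W=C^\perp$. Take $\tau^k\in\mathcal U(e)$, with corresponding allocations $y^k$. For $q\in C$, the numbers $\ip{q}{y_i^k}$ are bounded below by the supergradient inequality, and their sum over $i$ is fixed. So they are bounded. Passing to a subsequence, the projections of $y_i^k$ on $W^\perp$ converge to points $x_i$.

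Choose endowments $e_i'\in x_i+W$ with sum $r$, and an equilibrium $(p,y)$ for them. Since $p\in C$, agent $i$ can afford all of $x_i+W$. With the continuous functions $u_i^W$ from the proof of Proposition \ref{concave}, we get
$$u_i(y_i)\ge u_i^W(x_i)=\lim_ku_i^W(y_i^k)\ge\limsup_k\tau_i^k .$$
Hence a subsequence of $\tau^k$ converges to a point of $\mathcal U(e)$.
\end{proof}

\subsection{Application to Asset Markets}

Let $y\in\R^n$ be a portfolio, which pays $\ip{a_s}{y}$ in each of finitely many states $s$. An expected utility investor has
\begin{equation}\label{EU}
u(y)=\sum_sU_s(\ip{a_s}{y}),
\end{equation}
where the probabilities are absorbed in the concave functions $U_s:\R\to\R$. These functions may have kinks and linear tails, and the market may be incomplete. A risk neutral investor with a set of priors, trading $n$ Arrow securities, has
\begin{equation}\label{maxmin}
u(y)=\min_{q\in Q}\ip{q}{y},
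\end{equation}
where $Q$ is a non-empty convex compact set of probability vectors. His viable prices are the positive multiples of the elements of $Q$. In both models the indifference sets may contain half-lines. For related results in terms of overlapping sets of priors, see \cite{danalevan}.

\begin{theorem}
Every utility of the form (\ref{EU}) without a maximum is regular. A utility of the form (\ref{maxmin}) is regular if and only if $Q$ is a polytope.
\end{theorem}
\begin{proof}
We use Proposition \ref{concave}. Let $u$ be as in (\ref{EU}), and let a viable price be constant on an affine subspace $F$. After rescaling, this price is $\sum_s\lambda_sa_s$, where $\lambda_s$ is a supergradient of $U_s$ at some point $\xi_s$. Then $\phi_s(\xi)=U_s(\xi)-\lambda_s\xi$ is maximal at $\xi_s$. On $F$, the function $u$ differs by a constant from $\sum_s\phi_s(\ip{a_s}{y})$.

Let $R_s$ be the recession cone of the interval of maximizers of $\phi_s$. Put $\psi_s(\xi)=\phi_s(\xi)-|\xi-\xi_s|$ for $\xi\in\xi_s+R_s$, and $\psi_s(\xi)=\phi_s(\xi)$ otherwise. Then $\psi_s$ is continuous and tends to $-\infty$ as $|\xi|\to\infty$. Since $\phi_s$ is non-decreasing along $R_s$,
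$$\phi_s(\xi)=\max\{\psi_s(\sigma)\,|\,\xi-\sigma\in R_s\}.$$
So maximizing $u$ on $F$ amounts to maximizing $\sum_s\psi_s(\sigma_s)$ on the set
$$\{(\ip{a_s}{y})_s\,|\,y\in F\}-\prod_sR_s .$$
This set is a polyhedron, hence closed, and the maximum is attained. Thus (A) holds.

Let $u$ be as in (\ref{maxmin}). If $Q$ is a polytope, then (A) holds because a feasible bounded linear program has a solution. Conversely, assume (A), and consider the cone $C=\{u\ge0\}$ and a subspace $W$. If $W$ meets the interior of $C$, then $C+W=\R^n$. Otherwise, by separation, $W$ is orthogonal to some $q\in Q$. Then (A) gives $C+W=\{u^W\ge0\}$, which is closed. So every linear projection of $C$ is closed. By a theorem of Mirkil \cite{mirkil} (see also \cite{klee}), a closed convex cone in $\R^n$ with this property is polyhedral. Its dual cone is generated by $Q$, so $Q$ is a polytope.
\end{proof}

\begin{remark}
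By Theorem \ref{main}, a common viable price gives an equilibrium for all endowments in any market of non-satiated investors (\ref{EU}) and investors (\ref{maxmin}) with polytopes of priors. By Theorem \ref{converse}, for every other convex compact set of priors there is a test agent with whom this conclusion fails.
\end{remark}

\begin{thebibliography}{99}
\bibitem{allouch} N. Allouch, An equilibrium existence result with short selling, \emph{J. Math. Econom.} 37 (2002), 81--94.
\bibitem{alp} N. Allouch, C. Le Van and F. H. Page, The geometry of arbitrage and the existence of competitive equilibrium, \emph{J. Math. Econom.} 38 (2002), 373--391.
\bibitem{ausselradn} D. Aussel, M. B. Donato, M. Milasi and A. Sultana, Existence results for quasi-variational inequalities with applications to Radner equilibrium problems, \emph{Set-Valued Var. Anal.} 29 (2021), 931--948.
\bibitem{bergstrom} T. C. Bergstrom, How to discard `free disposability' -- at no cost, \emph{J. Math. Econom.} 3 (1976), 131--134.
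\bibitem{borwein} J. M. Borwein and H. Wolkowicz, Regularizing the abstract convex program, \emph{J. Math. Anal. Appl.} 83 (1981), 495--530.
\bibitem{chan} D. Chan and J. S. Pang, The generalized quasi-variational inequality problem, \emph{Math. Oper. Res.} 7 (1982), 211--222.
\bibitem{chichilnisky} G. Chichilnisky, Markets and games: a simple equivalence among the core, equilibrium and limited arbitrage, \emph{Metroeconomica} 47 (1996), 266--280.
\bibitem{danalevan} R.-A. Dana and C. Le Van, Overlapping risk adjusted sets of priors and the existence of efficient allocations and equilibria with short-selling, \emph{J. Econom. Theory} 145 (2010), 2186--2202.
\bibitem{dlm} R.-A. Dana, C. Le Van and F. Magnien, On the different notions of arbitrage and existence of equilibrium, \emph{J. Econom. Theory} 87 (1999), 169--193.
\bibitem{danilov} V. Danilov, G. Koshevoy, F. H. Page and M. Wooders, Existence of equilibrium with unbounded short sales: a new approach, MPRA Paper 37778 (2011).
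\bibitem{gul} F. Gul and E. Stacchetti, Walrasian equilibrium with gross substitutes, \emph{J. Econom. Theory} 87 (1999), 95--124.
\bibitem{hart} O. D. Hart, On the existence of equilibrium in a securities model, \emph{J. Econom. Theory} 9 (1974), 293--311.
\bibitem{kms} R. Kihlstrom, A. Mas-Colell and H. Sonnenschein, The demand theory of the weak axiom of revealed preference, \emph{Econometrica} 44 (1976), 971--978.
\bibitem{klee} V. Klee, Some characterizations of convex polyhedra, \emph{Acta Math.} 102 (1959), 79--107.
\bibitem{mirkil} H. Mirkil, New characterizations of polyhedral cones, \emph{Canad. J. Math.} 9 (1957), 1--4.
\bibitem{mpw} P. K. Monteiro, F. H. Page and M. H. Wooders, Arbitrage, equilibrium, and gains from trade: a counterexample, \emph{J. Math. Econom.} 28 (1997), 481--501.
\bibitem{page87} F. H. Page, On equilibrium in Hart's securities exchange model, \emph{J. Econom. Theory} 41 (1987), 392--404.
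\bibitem{pwm} F. H. Page, M. H. Wooders and P. K. Monteiro, Inconsequential arbitrage, \emph{J. Math. Econom.} 34 (2000), 439--469.
\bibitem{sultana} A. Sultana and S. Valecha, A class of quasi-variational inequalities with unbounded constraint maps: existence results and applications, arXiv preprint (2023).
\bibitem{werner} J. Werner, Arbitrage and the existence of competitive equilibrium, \emph{Econometrica} 55 (1987), 1403--1418.
\bibitem{won} D. C. Won and N. C. Yannelis, Equilibrium theory with unbounded consumption sets and non-ordered preferences, Part I. Non-satiation, \emph{J. Math. Econom.} 44 (2008), 1266--1283.
\end{thebibliography}
\end{document}
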